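\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tm}{{\tilde m}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dx}{D_{\mathbf x}}
\newcommand{\Dy}{D_{\mathbf y}}
\newcommand{\lx}{\lambda_{\mathbf x}}

\title{A randomized augmented Lagrangian method that avoids spurious KKT points in constrained minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

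\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-strongly-concave minimax problems whose inner constraints depend on the outer variable. First-order methods for these problems return approximate KKT points, yet the hyper-objective $\Phi$ can decrease at a constant rate from such a point. We show that these spurious points can be avoided, with no linear independence assumption, when the right-hand side of the inner constraints carries Gaussian noise of size $\nu$. The noise does not remove them. However, an augmented Lagrangian method that approaches the given right-hand side along a random path finds, with any prescribed probability below one, a point $x$ such that
\[
\Phi(x')\ge\Phi(x)-\cO(\eps)\|x'-x\|-\tO(\nu^{-1})\|x'-x\|^2\quad\text{for all feasible }x'.
\]
Its \emph{operation complexity} is $\tO(\nu^{-3/2}\eps^{-2})$, which is polynomial in all problem constants and independent of the dimensions. The curvature $\nu^{-1}$ is a threshold: with any smaller power of $\nu^{-1}$, the complexity exponent of every method grows linearly with the number of constraints.
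\end{abstract}

\section{Introduction}

This paper concerns the constrained minimax problem
\begin{equation}\label{prob}
\min_{c(x)\le0}\ \max_{d(x,y)\le b}\ \{F(x,y):=f(x,y)+p(x)-q(y)\}\tag{$\mathrm P_b$}
\end{equation}
with right-hand side $b\in\R^{\tm}$, and its hyper-objective
\[
\Phi_b(x):=\max_y\{F(x,y)\mid d(x,y)\le b\}.
\]
We write $\X=\mathrm{dom}\,p\subset\R^n$ and $\Y=\mathrm{dom}\,q\subset\R^m$, and work in the setting of Lu and Mei \cite{LM}.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item The gradient of $f$ is $L_{\nabla f}$-Lipschitz on $\X\times\Y$, and $f$ is $\sigma$-strongly concave in $y$.
\item The functions $p$ and $q$ are convex and continuous on their nonempty compact domains, and their proximal operators are available.
\item On $\X\times\Y$, the Jacobians of $c:\R^n\to\R^{\tilde n}$ and $d:\R^n\times\R^m\to\R^{\tm}$ have norms at most $L_c$ and $L_d$, and Lipschitz constants $L_{\nabla c}$ and $L_{\nabla d}$. Each $d_i$ is convex in $y$.
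\end{enumerate}
\end{assumption}

Such problems model, for instance, adversarial attacks on resource allocation and network flows \cite{THZ}. Methods for linear coupled constraints were given in \cite{THZ,ZXD}. For nonlinear constraints, Lu and Mei developed augmented Lagrangian (AL) methods that find an $\eps$-KKT point in $\cO(\eps^{-4}\log\eps^{-1})$ operations when $f$ is concave in $y$ \cite{LM0}, and in $\cO(\eps^{-3.5}\log\eps^{-1})$ operations when it is strongly concave \cite{LM}. Single-loop methods have since appeared in \cite{CZZZ,ALDER}.

The experiments in \cite{LM} assess a solution by its hyper-objective value, whereas the theory certifies a KKT residual. The two can disagree completely.

\begin{example}\label{ex}
Let $p$ and $q$ be the indicator functions of $[-1,1]$ and $[-3,3]$, and let $f(x,y)=4y-y^2/2$ and $d(x,y)=(y-x,\,y+x)$. For every $b$ with $\|b\|_\infty\le1$, the point $x=(b_2-b_1)/2$, $y=(b_1+b_2)/2$ is an exact KKT point, with both multipliers equal to $(4-y)/2$. This $x$ \emph{maximizes} $\Phi_b$, and $\Phi_b(x')\le\Phi_b(x)-3|x'-x|$ on $\X$.
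\end{example}

We call a KKT point \emph{spurious} if $\Phi_b$ has a feasible direction of first-order descent there. This can happen because the KKT conditions test only one of possibly many inner multipliers. Hu, Toh, Wang and Xiao \cite{HTWX} exhibited KKT points that are not stationary for the hyper-objective, and ruled them out by assuming nondegeneracy of the inner constraints at all feasible points. Cao, Zeng, Zhang and Zhou \cite{CZZZ} proved asymptotic convergence to enhanced KKT points, a notion that excludes some non-minimizers. These two works are the closest to ours. Optimality conditions for local minimax points are studied in \cite{DZ,MY}.

Randomness has been used against related degeneracies. Generic perturbations make smooth nonlinear programs nondegenerate \cite{SR}, and randomly initialized proximal methods converge only to local minimizers on generic semialgebraic weakly convex problems \cite{DD}. Randomization also gives directional stationarity for certain difference-of-convex programs \cite{PRA}. These results are qualitative or asymptotic. In bilevel optimization, \cite{KTZ} perturbs the inner objective, but assumes that the active constraints are linearly independent.

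We ask a quantitative question in the spirit of smoothed analysis \cite{ST}. \emph{If only the right-hand side $b$ is slightly random, can a first-order method find a stationary point of $\Phi_b$ itself, under the assumptions of \cite{LM} and at a comparable cost?} Example \ref{ex} shows that spurious points survive the perturbation, so a positive answer has to come from the design of the method.

Our method is a proximal AL method with a fixed penalty. It moves the right-hand side along a stationary Gaussian path that ends at $b$. Since $\Phi_b(x)$ is concave in $b$, a random move of $b$ lowers its expected value, and lowers it most where the inner multiplier is unstable. The total decrease is bounded, so the multiplier must be stable most of the time. Our contributions are the following.

\begin{itemize}
\item For $b\sim N(0,\nu^2I)$, the method uses $\tO(\nu^{-3/2}\eps^{-2})$ operations. At its output, $\Phi_b$ obeys the global lower bound of an $\tO(\nu^{-1})$-smooth function whose gradient has norm $\cO(\eps)$ (Theorem \ref{main}). To our knowledge, this is the first polynomial bound for such a guarantee without a nondegeneracy assumption. It extends to unobserved non-Gaussian noise and to merely concave $f$.
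\item The curvature $\nu^{-1}$ is essentially the smallest possible. For fixed $\tm$, curvature $M$ requires $\Omega(\min\{(M\nu)^{-1},\eps^{-2}\}^{\tm/4})$ operations from every randomized method (Theorem \ref{lower}).
\end{itemize}

Several ingredients are borrowed. The joint minimization over $x$ and the multiplier appears in \cite{THZ,HTWX}, and the proximal interpretation of AL steps is due to Rockafellar \cite{Roc}. Random-walk perturbations, and curvature bounds in terms of Gaussian width, are familiar in online learning \cite{DLN,ALST}. The lower bound uses hidden bumps in the manner of \cite{NY}.

Subsection \ref{notation} fixes notation. Section \ref{sec:alg} presents the method and its complexity, Section \ref{sec:low} states the lower bound, and Section \ref{sec:proof} contains the proofs.

\subsection{Notation and terminology}\label{notation}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[\cdot]_+$ for the positive part and $\Pi_S$ for the projection onto $S$. The columns of $\nabla c$ and $\nabla d$ are the gradients of the components. The diameters of $\X$ and $\Y$ are $\Dx$ and $\Dy$, and $c_{\rm hi}=\max_\X\|c\|$. The extreme values of $F$ on $\X\times\Y$ are $F_{\rm hi}$ and $F_{\rm low}$, and $\Delta>0$ is an upper bound on $F_{\rm hi}-F_{\rm low}$.

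An \emph{operation} is one evaluation of $\nabla f$, of $c$, $d$ and their Jacobians, or of a proximal operator of a positive multiple of $p$ or $q$. Unless stated otherwise, $\cO(\cdot)$ hides polynomial factors in the problem constants and in the inverse failure probability. The symbol $\tO(\cdot)$ also hides logarithms of $\eps^{-1}$, $\nu^{-1}$ and $\tm$.

As in \cite{LM}, $(x,y)$ is an \emph{$\epsilon$-primal-dual stationary point} of $\min_x\max_y\bar H$ if $\partial_x\bar H(x,y)$ and $\partial_y\bar H(x,y)$ both contain a vector of norm at most $\epsilon$. The next notion is \cite[Definition 2]{LM}.

\begin{defi}
A pair $(x,y)$ is an $\eps$-KKT point of \eqref{prob}, with multipliers $\lx\ge0$ and $\lambda\ge0$, if
\begin{equation}\label{kkt}
\begin{aligned}
&\dist\big(0,\partial_xF(x,y)+\nabla c(x)\lx-\nabla_xd(x,y)\lambda\big)\le\eps,\\
&\dist\big(0,\partial_yF(x,y)-\nabla_yd(x,y)\lambda\big)\le\eps,
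\end{aligned}
\end{equation}
and none of $\|[c(x)]_+\|$, $|\langle\lx,c(x)\rangle|$, $\|[d(x,y)-b]_+\|$ and $|\langle\lambda,d(x,y)-b\rangle|$ exceeds $\eps$.
\end{defi}

Our target refers only to the hyper-objective. For $x\in\X$, let $\X(x)=\{x'\in\X\mid c(x')\le[c(x)]_+\}$. This set contains $x$ and every feasible point, and it equals $\X$ when $c$ is absent.

\begin{defi}\label{def:hs}
A point $x\in\X$ is an $(\eps,M)$-hyper-stationary point of \eqref{prob} if
\begin{equation}\label{hs}
\Phi_b(x')\ge\Phi_b(x)-\frac M2\|x'-x\|^2-\frac{\eps^2}{2M}\qquad\forall x'\in\X(x).
\end{equation}
\end{defi}

For an $(M/2)$-smooth function on $\R^n$, \eqref{hs} is equivalent to a gradient bound of $\eps$, up to an absolute factor. In general, it implies that every minimizer $\hat x$ of $\Phi_b+M\|\cdot-x\|^2$ over $\X(x)$ satisfies $M\|\hat x-x\|\le\eps$. This is the usual Moreau envelope criterion, although $\Phi_b$ need not be weakly convex. The KKT point of Example \ref{ex} violates \eqref{hs} for all $\eps\le1\le M$.

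\section{A randomized augmented Lagrangian method for constrained minimax optimization}\label{sec:alg}

This section gives a method for finding a hyper-stationary point of \eqref{prob}. We keep the regularity conditions of \cite[Assumptions 3 and 4]{LM}.

\begin{assumption}\label{a2}
\begin{enumerate}[label=(\roman*)]
\item There is $\delta_d>0$ such that every $x\in\X$ admits $\hat y_x\in\Y$ with $d_i(x,\hat y_x)\le-\delta_d$ for all $i$.
\item Each $F(\cdot,y)$ is $L_F$-Lipschitz on $\X$. There are $\delta_c,\theta>0$ such that, whenever $x\in\X$ and $\|[c(x)]_+\|\le\theta$, some unit vector $v$ in the tangent cone of $\X$ at $x$ satisfies $\langle v,\nabla c_i(x)\rangle\le-\delta_c$ for all $i$ with $c_i(x)\ge-\theta$.
\item For any $\epsilon>0$, a point $x\in\X$ with $\|[c(x)]_+\|\le\sqrt\epsilon$ is available.
\end{enumerate}
\end{assumption}

If $c$ is absent, only part (i) is needed, and all terms involving $c$ or $\theta$ below are dropped. Define
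\begin{equation}\label{const}
\begin{gathered}
R=2\Delta/\delta_d,\qquad\Lambda=\{\lambda\in\R^{\tm}_+\mid\|\lambda\|_1\le R\},\qquad\bar\Delta=2\Delta+1,\\
L_0=L_{\nabla f}+RL_{\nabla d},\qquad L=1+L_0+L_d^2+L_c^2+c_{\rm hi}L_{\nabla c},\qquad\kappa=1+L_0/\sigma.
\end{gathered}
\end{equation}
For a penalty parameter $\rho$, let $P(x)=\frac\rho2\|[c(x)]_+\|^2$ and
\[
\mathcal L(x,y,\lambda,b)=F(x,y)+P(x)+\min_{\lambda'\in\Lambda}\Big\{\langle\lambda',b-d(x,y)\rangle+\frac1{2\rho}\|\lambda'-\lambda\|^2\Big\}.
\]
With $b=0$ and $\R_+^{\tm}$ in place of $\Lambda$, this is the AL function of \cite{LM} with zero outer multiplier.

Given an accuracy $\eps\in(0,1)$ and a failure probability $\beta\in(0,1)$, put
\[
w=\sqrt{2\log(8\tm/\beta)},\qquad J=\max\big\{0,\lceil\log_2(6R\sqrt L/\eps)\rceil\big\}.
\]
The noise level $\nu\in(0,1]$ and the penalty $\rho$ must satisfy
\begin{equation}\label{rho}
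\nu\le\frac{\delta_d}{2w},\qquad\rho\ge\rho_0:=\max\Big\{1,\ \frac{200(J+1)Rw}{\beta\nu},\ \frac{16\bar\Delta}{\beta\theta^2}\Big\}.
\end{equation}
The remaining parameters are
\begin{equation}\label{par}
M=2\rho L,\quad\eta=\frac{\eps^2}{4M},\quad s=5\sqrt{\frac\eta\rho},\quad T=\Big\lceil\frac{4\bar\Delta}{\beta\eta}\Big\rceil,\quad\bar\epsilon=\frac{\beta\eta}{16(1+\Dx+\Dy)}.
\end{equation}
Finally, $S$ denotes a random step length with distribution
\begin{equation}\label{S}
\Pr(S=2^js)=\pi_j:=4^{-j}\Big/\sum_{i=0}^J4^{-i},\qquad j=0,\dots,J.
\end{equation}

\begin{algorithm}[H]
\caption{A randomized augmented Lagrangian method for problem \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $b\in\R^{\tm}$, the parameters above, $x^0\in\X$ with $\|[c(x^0)]_+\|\le\rho^{-1/2}$, $y^0\in\Y$, and $\lambda^0=0$.
\STATE Draw $K$ uniformly from $\{1,\dots,T\}$. For $0\le k<K$, independently draw $S_k$ from \eqref{S} and $\zeta^k$ from $N(0,I_\tm)$, and let $a_k=\nu/\sqrt{\nu^2+S_k^2}$.
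\STATE Set $b^K=b$, and $b^k=a_k(b^{k+1}+S_k\zeta^k)$ for $k=K-1,\dots,0$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\hat b^k=b^{k+1}/a_k$. Starting from $(x^k,y^k)$, use the method of Appendix \ref{app} to find an $\bar\epsilon$-primal-dual stationary point $(x^{k+1},y^{k+1})$ of
\begin{equation}\label{sub}
\min_x\max_y\Big\{\mathcal L(x,y,\lambda^k,\hat b^k)+\frac M2\|x-x^k\|^2\Big\}.
\end{equation}
\STATE Set $\lambda^{k+1}=\Pi_\Lambda\big(\lambda^k+\rho(d(x^{k+1},y^{k+1})-\hat b^k)\big)$.
\ENDFOR
\STATE Output $(x^K,y^K,\lambda^K)$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The path is generated backwards from $b$ and then traversed forwards. This makes the given right-hand side a typical point of a stationary process. The distribution \eqref{S} gives the same variance to every dyadic scale, which is what makes the guarantee global in $x'$.
\end{rem}

Let $y_b(x)$ be the solution of the inner problem of \eqref{prob} at $x$, and let $\Lambda_b(x)$ be its set of Lagrange multipliers. The following theorem and its corollaries are proved in Subsection \ref{sec:p1}.

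\begin{thm}[{\bf Complexity of Algorithm \ref{alg}}]\label{main}
Let Assumptions \ref{a1} and \ref{a2} and condition \eqref{rho} hold, and let $b\sim N(0,\nu^2I_\tm)$. With probability at least $1-\beta$ over $b$ and the draws in step 1, we have $\|b\|_\infty\le\nu w$, and the output $(x,y,\lambda)$ of Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $x$ is an $(\eps,M)$-hyper-stationary point of \eqref{prob}.
\item For all $x'\in\X(x)$ and $\lambda'\in\Lambda_b(x')$,
\begin{align}
\|\lambda'-\lambda\|&\le\eps/\sqrt{2L}+2\rho\kappa L_d\|x'-x\|,\label{calm}\\
\Phi_b(x')&\ge\Phi_b(x)-2\kappa\eps\|x'-x\|-2\kappa^2M\|x'-x\|^2.\label{strong}
\end{align}
\item The vector $\lx=\rho[c(x)]_+$ satisfies $\|\lx\|\le\delta_c^{-1}(L_F+L_dR+1)$, and $\|y-y_b(x)\|\le\eps/\sigma$. For \emph{every} $\lambda^*\in\Lambda_b(x)$, the pair $(x,y)$ is an $\cO(\eps+\rho^{-1})$-KKT point of \eqref{prob} with multipliers $\lx$ and $\lambda^*$.
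\end{enumerate}
In every run, the number of operations is at most an absolute constant times
\begin{equation}\label{ops}
\frac{\bar\Delta M}{\beta\eps^2}\Big(1+\sqrt{\frac M\sigma}\Big)\log\big(M+\sigma^{-1}+\bar\epsilon^{-1}+\Delta+R+c_{\rm hi}\big).
\end{equation}
For $\rho=\rho_0$, one has $M=\tO(\nu^{-1})$, and \eqref{ops} is $\tO(\nu^{-3/2}\eps^{-2})$.
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item By \eqref{strong}, no feasible direction at $x$ has slope below $-2\kappa\eps$. Estimate \eqref{calm} is the kind of multiplier stability that is normally derived from linear independence of the active constraint gradients.
\item For fixed $\nu$, the complexity is $\tO(\eps^{-2})$. This is the optimal order for unconstrained smooth nonconvex minimization \cite{CDHS}. The outer constraints, if present, are violated by $\cO(\rho^{-1})=\cO(\nu)$, and a larger $\rho$ reduces the violation.
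\item A user facing $(\mathrm P_0)$ can draw $b$ deliberately, with $\nu=\eps$ small. By (iii), the output is then an $\cO(\sqrt{\tm}\,w\eps)$-KKT point of $(\mathrm P_0)$, found in $\tO(\eps^{-3.5})$ operations. This is the order obtained in \cite{LM}, and the point is in addition hyper-stationary for the nearby problem \eqref{prob}. We do not claim hyper-stationarity for $(\mathrm P_0)$ itself. Theorem \ref{lower} shows that it cannot be obtained at polynomial cost.
\end{enumerate}
\end{rem}

Algorithm \ref{alg} uses $d$ and $b$ separately. In smoothed analysis, a method sees only the perturbed data. The next result covers that case and does not need Gaussian noise. Here $\mathrm{TV}$ denotes total variation distance.

\begin{cor}\label{blind}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\nu\in(0,1]$. Let $b$ be a random vector such that
\[
\Pr(\|b\|_\infty>\delta_d/2)\le\beta,\qquad\mathrm{TV}(b,b+v)\le\|v\|/\nu\quad\forall v\in\R^\tm.
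\]
There is a method that accesses $d$ and $b$ only through $d-b$ and uses $\tO(\tm^{3/4}\nu^{-3/2}\eps^{-2})$ operations. With probability at least $1-3\beta$, its output satisfies statements (i)--(iii) of Theorem \ref{main}, with $\delta_d$ halved in \eqref{const} and $M=2\rho L=\tO(\sqrt\tm/\nu)$.
\end{cor}

The parameters \eqref{rho}--\eqref{par} do not involve $\sigma$, so the merely concave setting of \cite{LM0} is also covered.

\begin{cor}\label{concave}
In the setting of Theorem \ref{main}, suppose that $f$ is only concave in $y$. With probability at least $1-\beta$, a $(\sqrt2\eps,M)$-hyper-stationary point $x$ of \eqref{prob}, with $M=\tO(\nu^{-1})$ and $\|[c(x)]_+\|=\cO(\nu)$, can be found in $\tO(\nu^{-2}\eps^{-3})$ operations.
\end{cor}

For fixed $\nu$, this matches the order $\tO(\eps^{-3})$ known for the Moreau envelope criterion without coupled constraints \cite{LJJ}.

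\section{A lower complexity bound for finding hyper-stationary points}\label{sec:low}

Condition \eqref{hs} certifies that no point within distance $r=\eps/M$ improves on $x$ by more than $\eps r$. A smaller $M$ therefore certifies a larger neighborhood. The next theorem, proved in Subsection \ref{sec:p2}, shows that $M$ cannot be much smaller than $\nu^{-1}$.

\begin{thm}\label{lower}
Let $m\ge1$, $\eps\in(0,1)$, $M\ge1$ and $\nu\ge0$. Put
\[
H=\min\{(M\nu)^{-1/2},\eps^{-1}\},\qquad N=\lfloor\sqrt H/(66m)\rfloor,
\]
and suppose that $N\ge1$. There is a family of instances that differ only in $p$, have no outer constraints, and satisfy Assumptions \ref{a1} and \ref{a2}(i) with
\[
n=\tm=m,\quad d(x,y)=y-x,\quad\sigma=L_{\nabla f}=1,\quad\delta_d=1/2,\quad\Delta,\Dx,\Dy\le Cm
\]
for an absolute constant $C$, such that the following holds. Consider a randomized method that is given $f$, $q$, $d$ and $b\sim N(0,\nu^2I_m)$, and that makes at most $N'$ evaluations of $p$ and its proximal operators. If on each instance it outputs an $(\eps,M)$-hyper-stationary point of \eqref{prob} with probability at least $1/2$, then $N'\ge N^m/4-1$.
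\end{thm}

\begin{rem}
On these instances, Theorem \ref{main} gives polynomial complexity with $M$ of order $m/\nu$, up to logarithms. If instead $M\le(132m)^{-4}/\nu$ and $\eps\le(132m)^{-2}$, at least $2^{m-2}-1$ operations are needed. For fixed $m$, $\eps=\nu$ and $M=\nu^{-\alpha}$ with $0\le\alpha<1$, the lower bound is $\Omega(\nu^{-(1-\alpha)m/4})$. Thus the power of $\nu$ in the curvature is sharp. We do not know whether the factor $\nu^{-3/2}$ in the operation count is sharp.
\end{rem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main results in Section \ref{sec:alg}}\label{sec:p1}

Throughout, Assumptions \ref{a1} and \ref{a2} and condition \eqref{rho} are in force. For $z=(x,\lambda)\in\mathcal Z:=\X\times\Lambda$, let
\begin{align*}
\ell(x,y,\lambda)&=f(x,y)+P(x)-\langle\lambda,d(x,y)\rangle,\\
\Psi_b(z)&=p(x)+\max_{y\in\Y}\{\ell(x,y,\lambda)-q(y)\}+\langle\lambda,b\rangle.
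\end{align*}
Denote the unique maximizer by $y(x,\lambda)$. Also let
\[
Q(h,\mu)=\frac M2\|h\|^2+\frac1{2\rho}\|\mu\|^2,\qquad G(z,b)=\max_{z'\in\mathcal Z}\{\Psi_b(z)-\Psi_b(z')-Q(z'-z)\}\ge0.
\]
Thus $G(z,b)$ is the gain of an exact proximal step on $\Psi_b$ from $z$. Its average after a random move of the right-hand side is
\[
\bar G(z,b)=\E\,G(z,b+S\xi),\qquad\text{where $\xi\sim N(0,I_\tm)$ is independent of $S$.}
\]
We write $z^k=(x^k,\lambda^k)$. The first lemma relates $\Psi_b$ to the hyper-objective.

\begin{lemma}\label{dual}
If $\|b\|_\infty\le\delta_d/2$, then for every $x\in\X$,
\[
\min_{\lambda\in\Lambda}\Psi_b(x,\lambda)=\Phi_b(x)+P(x),
\]
and the set of minimizers is $\Lambda_b(x)$.
\end{lemma}

\begin{proof}
We have $d_i(x,\hat y_x)-b_i\le-\delta_d/2$ for all $i$. By Slater's theorem, strong duality holds for the inner problem, and $\Lambda_b(x)$ is its nonempty set of dual solutions. Each $\lambda\in\Lambda_b(x)$ satisfies
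\[
F_{\rm hi}\ge\Phi_b(x)\ge F(x,\hat y_x)+\langle\lambda,b-d(x,\hat y_x)\rangle\ge F_{\rm low}+\delta_d\|\lambda\|_1/2.
\]
Hence $\Lambda_b(x)\subset\Lambda$, and the claim follows.
\end{proof}

The next lemma shows that steps 4 and 5 perform an inexact proximal step on $\Psi_{\hat b^k}$.

\begin{lemma}\label{step}
The smooth part of the objective of \eqref{sub} is $(3M/2)$-smooth, $(M/2)$-strongly convex in $x$ and $\sigma$-strongly concave in $y$. Moreover,
\begin{align}
&\dist\big(0,\partial p(x^{k+1})+\nabla_x\ell(x^{k+1},y^{k+1},\lambda^{k+1})+M(x^{k+1}-x^k)\big)\le\bar\epsilon,\label{resx}\\
&\dist\big(0,\nabla_y\ell(x^{k+1},y^{k+1},\lambda^{k+1})-\partial q(y^{k+1})\big)\le\bar\epsilon,\label{resy}\\
&\Psi_{\hat b^k}(z^{k+1})+Q(z^{k+1}-z^k)\le\Psi_{\hat b^k}(z^k)-G(z^k,\hat b^k)+\beta\eta/16.\label{desc}
\end{align}
\end{lemma}

\begin{proof}
The minimum in $\mathcal L(x,y,\lambda^k,\hat b^k)$ is attained at $\lambda^+(x,y)=\Pi_\Lambda(\lambda^k+\rho(d(x,y)-\hat b^k))$, which is $\rho L_d$-Lipschitz. The smooth part of $\mathcal L$ therefore has gradient $\nabla_{(x,y)}\ell(x,y,\lambda^+(x,y))$, with Lipschitz constant
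\[
L_0+\rho(L_c^2+c_{\rm hi}L_{\nabla c})+\rho L_d^2\le\rho L=M/2.
\]
As a function of $y$, this smooth part is a minimum of $\sigma$-strongly concave functions. Adding the proximal term gives the first assertion. The gradient formula and step 4 give \eqref{resx} and \eqref{resy}.

Fix $y$. The function $\ell(\cdot,y,\lambda)$ is $\rho L$-smooth and $d$ is $L_d$-Lipschitz. Hence $\ell(x+h,y,\lambda+\mu)$ falls below its linearization at $(x,\lambda)$ by at most
\[
\frac{\rho L}2\|h\|^2+L_d\|h\|\|\mu\|\le\frac{\rho(L+L_d^2)}2\|h\|^2+\frac1{2\rho}\|\mu\|^2\le Q(h,\mu).
\]
It follows that
\[
\Gamma(z,y):=\ell(x,y,\lambda)+Q(z-z^k)+\langle\lambda,\hat b^k\rangle+p(x)-q(y)
\]
is convex in $z\in\mathcal Z$ and concave in $y$. The point $\lambda^{k+1}$ minimizes $\Gamma((x^{k+1},\cdot),y^{k+1})$ over $\Lambda$. Together with \eqref{resx} and \eqref{resy}, this yields, for all $z\in\mathcal Z$,
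\[
\max_y\Gamma(z^{k+1},y)\le\Gamma(z^{k+1},y^{k+1})+\bar\epsilon\Dy\le\Gamma(z,y^{k+1})+\bar\epsilon(\Dx+\Dy)\le\max_y\Gamma(z,y)+\frac{\beta\eta}{16}.
\]
Since $\max_y\Gamma(z,y)=\Psi_{\hat b^k}(z)+Q(z-z^k)$, minimizing over $z$ gives \eqref{desc}.
\end{proof}

A small value of $G(z,b)$ only gives $\Psi_b(z')\ge\Psi_b(z)-Q(z'-z)$ up to a small error, which is also true at spurious points. The following lemma is the key step: a small value of $\bar G$ reverses the sign of the multiplier term.

\begin{lemma}\label{key}
If $z=(x,\lambda)\in\mathcal Z$ and $\bar G(z,b)\le\eta$, then for all $z'=(x',\lambda')\in\mathcal Z$,
\begin{equation}\label{growth}
\Psi_b(z')\ge\Psi_b(z)+\frac1{2\rho}\|\lambda'-\lambda\|^2-\frac M2\|x'-x\|^2-2\eta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $z'$, and put $\mu=\lambda'-\lambda$, $t=\|\mu\|$ and $A=\Psi_b(z)-\Psi_b(z')-Q(z'-z)$. The claim is that $A\le2\eta-t^2/\rho$. By the definition of $G$,
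\begin{equation}\label{Glow}
G(z,b+v)\ge\max\{0,\ A-\langle v,\mu\rangle\}\qquad\forall v\in\R^\tm.
\end{equation}
Taking $v=S\xi$ and averaging gives $A\le\eta$. This proves the claim when $t\le t_0:=\sqrt{\rho\eta}=\eps/\sqrt{8L}$.

Now let $t>t_0$. Choose the integer $j\ge0$ for which $u:=2^jt_0$ lies in $(t/2,t]$. Since $t\le2R$, we have $j\le J$. Apply the second bound in \eqref{Glow} on the event $\{S=2^js,\ \langle\xi,\mu\rangle<0\}$, and the first bound elsewhere. This gives
\[
\eta\ge\bar G(z,b)\ge\pi_j\Big(\frac A2+\frac{2^jst}{\sqrt{2\pi}}\Big).
\]
We have $\pi_j\ge\frac34\,4^{-j}$, $4^j\eta=u^2/\rho$, $2^js=5u/\rho$ and $\sqrt{2/\pi}\ge3/4$. Therefore
\[
A\le\frac1\rho\Big(\frac83u^2-\frac{15}4ut\Big).
\]
The expression in parentheses is convex in $u$. It equals $-\frac{29}{24}t^2$ at $u=t/2$ and $-\frac{13}{12}t^2$ at $u=t$. Hence $A\le-t^2/\rho$.
\end{proof}

We next show that the output is likely to satisfy the hypothesis of Lemma \ref{key}.

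\begin{lemma}\label{good}
Let $b\sim N(0,\nu^2I_\tm)$. With probability at least $1-\beta$,
\begin{equation}\label{event}
\|b\|_\infty\le\nu w,\qquad\bar G(z^K,b)+Q(z^K-z^{K-1})\le\eta,\qquad\|[c(x^K)]_+\|\le\theta.
\end{equation}
\end{lemma}

\begin{proof}
Consider the infinite forward process
\[
b^0\sim N(0,\nu^2I),\qquad\hat b^k=b^k+S_k\xi^k,\qquad b^{k+1}=a_k\hat b^k,
\]
where $b^0$, the $S_k$ and the vectors $\xi^k\sim N(0,I)$ are independent. Define $z^k$ from it by steps 4 and 5.

Conditionally on the step lengths, $(b^0,\dots,b^k)$ is centered Gaussian with
\[
\E\,b^i(b^j)^T=\nu^2a_i\cdots a_{j-1}I\qquad(i\le j).
\]
The backward recursion in step 2 with $K=k$ has the same conditional law. The iterates depend deterministically on the path and the step lengths. We may therefore evaluate the forward process at an independent uniform index $K$ and identify $b$ with $b^K$.

Each $b^k$ has law $N(0,\nu^2I)$ and is independent of the step lengths. The standard Gaussian bounds give
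\begin{equation}\label{gauss}
\E\|b^k\|_\infty\le\nu\sqrt{2\log(2\tm)}\le\nu w,\qquad\Pr(\|b^k\|_\infty>\nu w)\le2\tm e^{-w^2/2}=\beta/4.
\end{equation}

Let $V_k=\Psi_{b^k}(z^k)$. The pair $(S_k,\xi^k)$ is independent of $(z^k,b^k)$, and $\Psi_b$ is affine in $b$. Hence
\[
\E\Psi_{\hat b^k}(z^k)=\E V_k,\qquad\E G(z^k,\hat b^k)=\E\bar G(z^k,b^k).
\]
Also,
\[
V_{k+1}-\Psi_{\hat b^k}(z^{k+1})=-(a_k^{-1}-1)\langle\lambda^{k+1},b^{k+1}\rangle\le\frac{S_k^2}{2\nu^2}\,R\|b^{k+1}\|_\infty.
\]
By \eqref{S}, $\E S_k^2\le(J+1)s^2=25(J+1)\eta/\rho$. Using the independence of $S_k$ and $b^{k+1}$, together with \eqref{gauss} and \eqref{rho}, we bound the mean of the right-hand side by
\[
\frac{25(J+1)Rw\eta}{2\rho\nu}\le\frac{\beta\eta}{16}.
\]
Combining these relations with \eqref{desc} yields
\begin{equation}\label{onestep}
\E V_{k+1}+\E\big[\bar G(z^k,b^k)+Q(z^{k+1}-z^k)\big]\le\E V_k+\beta\eta/8.
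\end{equation}

Since $\lambda^0=0$ and $P(x^0)\le1/2$, we have $V_0\le F_{\rm hi}+1/2$. Taking $y=\hat y_{x^i}$ in the definition of $\Psi$ gives $V_i\ge F_{\rm low}+P(x^i)-R\|b^i\|_\infty$. Moreover, $R\nu w\le\Delta$. Summing \eqref{onestep}, we obtain for every $i\ge0$
\begin{equation}\label{sum}
\E P(x^i)+\sum_{k=0}^{i-1}\E\big[\bar G(z^k,b^k)+Q(z^{k+1}-z^k)\big]\le\bar\Delta+i\beta\eta/8.
\end{equation}
All terms on the left are nonnegative. With $i=T+1$, this gives
\[
\E\big[\bar G(z^K,b^K)+Q(z^K-z^{K-1})\big]\le\frac{\bar\Delta}T+\frac{T+1}T\cdot\frac{\beta\eta}8\le\frac{\beta\eta}2.
\]
By Markov's inequality, the second condition in \eqref{event} fails with probability at most $\beta/2$.

With $i\le T$, \eqref{sum} gives $\E P(x^K)\le\frac32\bar\Delta+\beta\eta/8\le2\bar\Delta$. So the third condition fails with probability at most $4\bar\Delta/(\rho\theta^2)\le\beta/4$. By \eqref{gauss}, the first fails with probability at most $\beta/4$.
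\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Suppose that \eqref{event} holds. Then Lemma \ref{dual} applies, and \eqref{growth} holds at $z=z^K=(x,\lambda)$. We also have $M\|x^K-x^{K-1}\|\le\sqrt{2M\eta}=\eps/\sqrt2$ and $\bar\epsilon\le\eps/4$. Hence \eqref{resx} and \eqref{resy} imply \eqref{kkt} with $\lx=\rho[c(x)]_+$.

(i) Drop the multiplier term in \eqref{growth} and minimize over $\lambda'$. Lemma \ref{dual} gives
\[
\Phi_b(x')+P(x')\ge\Phi_b(x)+P(x)-\frac M2\|x'-x\|^2-2\eta.
\]
Since $P(x')\le P(x)$ on $\X(x)$ and $2\eta=\eps^2/(2M)$, this implies \eqref{hs}.

(ii) For $\tilde x\in\X$ and $\lambda'\in\Lambda$, strong concavity gives $\|y(\tilde x,\lambda')-y(\tilde x,\lambda)\|\le L_d\|\lambda'-\lambda\|/\sigma$. Therefore
\[
\|\nabla_x\ell(\tilde x,y(\tilde x,\lambda'),\lambda')-\nabla_x\ell(\tilde x,y(\tilde x,\lambda),\lambda)\|\le\kappa L_d\|\lambda'-\lambda\|.
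\]
Now take $\lambda'\in\Lambda_b(x')$, and put $h=x'-x$ and $t=\|\lambda'-\lambda\|$. By Danskin's theorem and integration along $[x,x']$,
\[
\Psi_b(x,\lambda')-\Psi_b(x,\lambda)\le\Psi_b(x',\lambda')-\Psi_b(x',\lambda)+\kappa L_d\|h\|t\le\kappa L_d\|h\|t,
\]
where the last step uses Lemma \ref{dual}. By \eqref{growth}, the left-hand side is at least $t^2/(2\rho)-2\eta$. Thus $t\le2\sqrt{\rho\eta}+2\rho\kappa L_d\|h\|$, which is \eqref{calm}. In particular,
\begin{equation}\label{Ldt}
L_dt\le\eps/\sqrt2+\kappa M\|h\|.
\end{equation}

Let $y'=y(x,\lambda')$. By \eqref{resy} and strong concavity,
\begin{equation}\label{ydist}
\|y'-y\|\le(\bar\epsilon+L_dt)/\sigma.
\end{equation}
By \eqref{kkt}, some $u\in\partial p(x)$ satisfies $\|u+\nabla_x\ell(x,y,\lambda)\|\le\eps$. Hence
\[
\|u+\nabla_x\ell(x,y',\lambda')\|\le\eps+L_0\|y'-y\|+L_dt\le\kappa\eps+\kappa L_dt\le2\kappa\eps+\kappa^2M\|h\|.
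\]
Bound the maximum in $\Psi_b(x',\lambda')$ from below by its value at $y'$. Convexity of $p$ and $(M/2)$-smoothness of $\ell(\cdot,y',\lambda')$ then give
\begin{align*}
\Phi_b(x')+P(x')=\Psi_b(x',\lambda')&\ge\Psi_b(x,\lambda')+\langle u+\nabla_x\ell(x,y',\lambda'),h\rangle-\frac M4\|h\|^2\\
&\ge\Phi_b(x)+P(x)-2\kappa\eps\|h\|-2\kappa^2M\|h\|^2.
\end{align*}
Since $P(x')\le P(x)$, \eqref{strong} follows.

(iii) We bound $\lx$ by the argument of \cite[Lemma 8]{LM}. By \eqref{event}, Assumption \ref{a2}(ii) supplies a unit tangent vector $v$ at $x$. The vector $\lx$ is supported on $\{i\mid c_i(x)>0\}$, so $\langle v,\nabla c(x)\lx\rangle\le-\delta_c\|\lx\|_1$. Every $g\in\partial_xF(x,y)$ satisfies $\langle g,x'-x\rangle\le L_F\|x'-x\|+o(\|x'-x\|)$ for $x'\in\X$, and so $\langle g,v\rangle\le L_F$. Pairing the first residual in \eqref{kkt} with $v$ gives
\[
-\eps\le L_F-\delta_c\|\lx\|_1+L_dR.
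\]
This proves the bound on $\lx$. Consequently $\|[c(x)]_+\|=\|\lx\|/\rho$ and $\langle\lx,c(x)\rangle=\|\lx\|^2/\rho$ are both $\cO(\rho^{-1})$.

Let $\lambda^*\in\Lambda_b(x)$, so that $y(x,\lambda^*)=y_b(x)$. With $h=0$, \eqref{Ldt} and \eqref{ydist} give $L_d\|\lambda^*-\lambda\|\le\eps$ and $\|y-y_b(x)\|\le\eps/\sigma$. Thus \eqref{kkt} holds for $\lambda^*$ with tolerance $2\eps$. The pair $(y_b(x),\lambda^*)$ is exactly feasible and complementary, so
\[
\|[d(x,y)-b]_+\|\le L_d\eps/\sigma,\qquad|\langle\lambda^*,d(x,y)-b\rangle|\le RL_d\eps/\sigma.
\]

It remains to count operations. The minimum term in $\mathcal L$ is $RL_d$-Lipschitz in $(x,y)$ for any right-hand side. The objective of \eqref{sub} therefore varies over $\X\times\Y$ by at most
\[
\Delta+\rho c_{\rm hi}^2/2+RL_d(\Dx+\Dy)+M\Dx^2/2.
\]
Apply Theorem \ref{solver}, with the constants of Lemma \ref{step}, to each of the at most $T$ subproblems. Since $\rho,L_d\le M$ and $\Dx+\Dy\le\bar\epsilon^{-1}$, the total is bounded as in \eqref{ops}.
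\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{blind}}]
Let $\nu'=\min\{\beta\nu/\sqrt\tm,\ \delta_d/(4w)\}$, and draw $b'\sim N(0,\nu'^2I)$ independently of $b$. Run Algorithm \ref{alg} with $\rho=\rho_0$ and with $(d-b+b',\,b',\,\nu',\,\delta_d/2)$ in place of $(d,b,\nu,\delta_d)$. Writing $e=b-b'$, the constraint given to the algorithm is $d-e\le b'$, which is that of \eqref{prob}.

Success depends only on $(e,b')$ and the draws in step 1. Conditioning on $b'$ shows that
\[
\mathrm{TV}\big((e,b'),(b,b')\big)\le\E\|b'\|/\nu\le\beta.
\]
At a cost of $\beta$ in probability, we may thus assume that $e$ has the law of $b$ and is independent of $b'$. Then $\|e\|_\infty\le\delta_d/2$ with probability at least $1-\beta$. For each such $e$, the mapping $d-e$ satisfies Assumption \ref{a2}(i) with constant $\delta_d/2$. Theorem \ref{main}, applied conditionally on $e$, completes the proof.
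\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{concave}}]
Compute the parameters with $\rho=\rho_0$, using $L_{\nabla f}+1$ and $\Delta+1$ in place of $L_{\nabla f}$ and $\Delta$. Let $\sigma=\min\{1,\eps^2/(M\Dy^2)\}$, and apply Theorem \ref{main} to $f-\frac\sigma2\|y-y^0\|^2$. This modification lowers $\Phi_b$ by an amount between $0$ and $\eps^2/(2M)$. Hence \eqref{hs} holds for the original problem with $\eps^2$ doubled. The bound on $c$ follows from statement (iii), and \eqref{ops} becomes $\tO(M^2\eps^{-3})$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:low}}\label{sec:p2}

We let a large positive curvature in $p$ nearly cancel the negative curvature of the inner value function. This leaves room to hide narrow wells in $p$ without losing convexity. Put
\[
r=\frac\eps M,\quad B=\frac H{4\sqrt m},\quad\chi=BM,\quad\varrho=\frac1{2\chi},\quad\omega=\frac{4r}{\sqrt B},\quad\gamma=\frac r{4\sqrt m}.
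\]
Since $N\ge1$, we have $1\le B\le\eps^{-1}$. Thus $\chi\ge1$ and $r\le2\varrho\le1$.

Let $\X=\{x\in\R^m\mid\|x\|\le\varrho\}$, $\Y=[-1,1]^m$ and $d(x,y)=y-x$. Define
\[
f(x,y)=3\sum_{i=1}^m(y_i-x_i)-\frac12\|y\|^2,\qquad q(y)=\sum_{i=1}^m\psi(y_i)\quad(y\in\Y),
\]
where $\psi(0)=0$ and $\psi'(t)=\Pi_{[-1,1]}((\chi-1)t)$. For each of the $N^m$ offsets $a\in\frac\gamma N\{0,\dots,N-1\}^m$, let
\[
\phi_a(x)=2\eps r\sum_{u\in a+\gamma\mathbb Z^m}\big[1-\|x-u\|^2/\omega^2\big]_+^2.
\]
On $\X$, put $\bar p(x)=\frac{\chi+M}2\|x\|^2$ and $p_a=\bar p-\phi_a$. Both functions are $+\infty$ outside $\X$.

\begin{lemma}\label{valid}
The closed supports of the functions $\phi_a$ are pairwise disjoint. Each instance $(f,p_a,q,d)$ satisfies Assumptions \ref{a1} and \ref{a2}(i) with the constants in Theorem \ref{lower}.
\end{lemma}

\begin{proof}
The distance between distinct centers, over all offsets, is at least
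\[
\gamma/N\ge16.5\sqrt m\,r/\sqrt H>16m^{1/4}r/\sqrt H=2\omega.
\]
So all the bumps have disjoint supports.

The function $[1-\|x\|^2/\omega^2]_+^2$ is continuously differentiable. Its gradient has norm at most $2/\omega$, and inside its support its Hessian has eigenvalues in $[-4/\omega^2,8/\omega^2]$. Hence $\nabla\phi_a$ has Lipschitz constant $16\eps r/\omega^2=\chi$, and $p_a$ is convex. Also $\|\nabla\phi_a\|\le\eps\sqrt B\le1$ and $(\chi+M)\varrho\le1$, so $p_a$ is $2$-Lipschitz on $\X$. The bounds on $\Delta$, $\Dx$ and $\Dy$ follow. Finally, $\hat y_x=(-1,\dots,-1)$ gives $d_i(x,\hat y_x)\le-1/2$.
\end{proof}

\begin{lemma}\label{well}
Suppose that $\|b\|\le4\sqrt m\,\nu$. Every $(\eps,M)$-hyper-stationary point $x$ of the instance with $p=p_a$ satisfies $\phi_a(x)>0$.
\end{lemma}

\begin{proof}
Let $x_b=Bb$. Since $M\nu H^2\le1$, we have
\[
\|b\|\le\|x_b\|\le4\sqrt m\,\nu B\le\frac1{4BM}=\frac\varrho2.
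\]
Thus $\|x+b\|\le1/\chi\le1$ for all $x\in\X$. On $\Y$, the function $f-q$ increases in each $y_i$, so $y_b(x)=x+b$. Moreover, $\psi(t)=(\chi-1)t^2/2$ for $|t|\le1/\chi$. Up to a constant independent of $x$, it follows that
\[
\Phi_b(x)=\frac M2\|x-x_b\|^2-\phi_a(x).
\]

Suppose that $\phi_a(x)=0$. Let $x''=x+t(x_b-x)$, where $t=\min\{1,r/(2\|x-x_b\|)\}$. Since $\|x-x_b\|\le3\varrho/2$,
\[
\|x''\|\le\varrho-t\varrho/2\le\varrho-\min\{\varrho/2,r/6\}\le\varrho-r/8.
\]
Some $x'\in a+\gamma\mathbb Z^m$ lies within $\gamma\sqrt m/2=r/8$ of $x''$. This point belongs to $\X$ and satisfies $\|x'-x\|\le r$ and $\|x'-x_b\|\le\max\{\|x-x_b\|,r/8\}$. Therefore
\[
\Phi_b(x')\le\Phi_b(x)+\frac{Mr^2}{128}-2\eps r<\Phi_b(x)-\eps r.
\]
This contradicts \eqref{hs}, because $\frac M2r^2+\frac{\eps^2}{2M}=\eps r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Fix $b$ and the random choices of the method, and run it with $p=\bar p$ for at most $N'$ evaluations. Mark each point at which a value is requested, each point returned by a proximal evaluation, and the output, if there is one. At most $N'+1$ points are marked. By Lemma \ref{valid}, they meet the support of $\phi_a$ for at most $N'+1$ offsets.

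For any other offset, $p_a=\bar p$ near every marked point, so all requested values agree. Each returned proximal point is a local minimizer of the corresponding proximal problem for $p_a$. That problem is strongly convex, so the point is its unique solution. The run with $p_a$ is therefore identical to the run with $\bar p$, and its output satisfies $\phi_a(x)=0$. By Lemma \ref{well}, this run fails if $\|b\|\le4\sqrt m\,\nu$.

Markov's inequality gives $\Pr(\|b\|>4\sqrt m\,\nu)\le1/16$. Averaging the success probability over the offsets yields $1/2\le1/16+(N'+1)/N^m$, which proves the theorem.
\end{proof}

\appendix

\section{A first-order method for the subproblems}\label{app}

Step 4 uses the deterministic method \cite[Algorithm 1]{LM0}, a variant of the method of Kovalev and Gasnikov \cite{KG}. We need the following result of \cite{LM0}, which is stated with explicit constants in \cite[Theorem 3]{LM}.

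\begin{thm}\label{solver}
Let $p$ and $q$ satisfy Assumption \ref{a1}(ii). Let $\bar h$ be $\bar L$-smooth, $\sigma_x$-strongly convex in $x$ and $\sigma_y$-strongly concave in $y$ on $\X\times\Y$. Let $W$ be the difference between the largest and smallest values of $\bar h+p-q$ on $\X\times\Y$. From any starting point in $\X\times\Y$, the method finds an $\bar\epsilon$-primal-dual stationary point of $\min_x\max_y\{\bar h+p-q\}$. The number of evaluations of $\nabla\bar h$ and of the proximal operators is at most an absolute constant times
\[
\Big(1+\frac{\bar L}{\sigma_x}\Big)\Big(1+\sqrt{\frac{\sigma_x}{\sigma_y}}\Big)\log\big(2+\bar L+\sigma_x^{-1}+\sigma_y^{-1}+\bar\epsilon^{-1}+\Dx+\Dy+W\big).
\]
\end{thm}

This result is used only for the operation count. Statements (i)--(iii) of Theorem \ref{main} hold with any deterministic solver in step 4.

\end{document}
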